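\documentclass[12pt]{article}
\usepackage{amsfonts,latexsym,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \ \ $\Box$\medskip}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Es}{\widehat{E}}

\title{BSDEs with random default time: the optimal Lipschitz condition and critical integrability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study backward stochastic differential equations driven by a Brownian motion and $k$ default martingales, under the immersion hypothesis. The generator is Lipschitz in $(y,z)$, and its Lipschitz coefficient in each jump variable is a function $\rho$ of the corresponding default intensity. Peng and Xu proved well-posedness in $L^2$ for $\rho(x)=b\sqrt{x}$. We show, for each $1<p<\infty$, that well-posedness in unweighted $L^p$ holds for all intensities if and only if $\rho(x)\le bx^{1/p}+cx$ for some $b$ and some $c<1-1/p$. For $\rho(x)=b\sqrt x$ we also replace square integrability by a weighted $L\exp(\mu\sqrt{\log(1+L)})$ condition, where $\mu^2=T(2a^2+kb^2)$ and $a$ is the Lipschitz constant in $z$. No moment function of smaller order suffices for all intensities. As an application, we find the exact range of $p$ in the theorem of Peng and Xu for one default time with a Cox-Ingersoll-Ross intensity. Under the Feller condition it is $p>4/3$.\\
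\par\textit{Keywords:} Backward stochastic differential equation, Random default time, Unbounded intensity, $L^p$ solution, Comparison theorem
\end{abstract}

\section{Introduction}\label{sec:intro}

In the reduced-form approach to credit risk, a default time $\tau_i$ is described by its intensity $\gamma^i$. The intensities used in practice are often neither bounded above nor bounded away from zero. Both features matter when a defaultable claim $\xi$ is to be priced and hedged. This problem leads to the backward stochastic differential equation (BSDE)
\begin{equation}\label{bsde}
Y_t=\xi+\int_t^Tg(s,Y_s,Z_s,\zeta_s)ds-\int_t^TZ_sdB_s-\int_t^T\zeta_sdM_s,
\end{equation}
where $B$ is a Brownian motion, $\lambda^i_t=\gamma^i_t1_{\{t\le\tau_i\}}$, and $M^i_t=1_{\{\tau_i\le t\}}-\int_0^t\lambda^i_sds$ for $i=1,\dots,k$. Given a function $\rho$, consider the condition
\begin{equation}\label{brho}
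|g(t,y,z,\varsigma)-g(t,\bar y,\bar z,\bar\varsigma)|\le L|y-\bar y|+a|z-\bar z|+\sum_{i=1}^k\rho(\lambda^i_t)|\varsigma^i-\bar\varsigma^i|.
\end{equation}

Extending Pardoux-Peng \cite{PP}, Peng-Xu \cite[Theorem 3.1]{PX} proved that (\ref{bsde}) is well posed in $L^2$, whatever the intensities, when $\rho(x)=b\sqrt x$. The square root has remained the standard hypothesis. It is used by Dumitrescu-Quenez-Sulem \cite{DQS}, who also treat $L^p$ data with $p\ge2$ for one default, and by Grigorova-Wheeldon \cite{GW} for several defaults. Larger coefficients are allowed by the theory of stochastic Lipschitz generators (see e.g. \cite{PPS,PR,EE}) and by that of BSDEs driven by marked point processes \cite{CFJ,C}. These results place exponential weights on the data. For $\rho(x)=cx$ the weights are unbounded in general, so that only a part of $L^p$ is covered.

Below $L^2$, equations with Poisson jumps and $L^p$ data, $1<p<2$, were solved by Yao \cite{Y} and Kruse-Popier \cite{KP}. They replace the $L^2$ norm of the jump variable in the Lipschitz condition by other norms. Jiang-Li-Shen \cite{JLS} treat $L^1$ data for scalar generators that are sublinear in $z$ and independent of the jump variable. For scalar equations without jumps, Hu-Tang \cite{HT}, Buckdahn-Hu-Tang \cite{BHT} and Fan-Hu \cite{FH} showed that the critical class is $L\exp(a\sqrt{2T\log(1+L)})$.

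In this paper we determine all functions $\rho$ for which the theorem of Peng-Xu is true, and we do so for every $p\in(1,\infty)$ and in every dimension. Theorem \ref{thm:main} states that (\ref{bsde}) is well posed in unweighted $L^p$, for all intensities and all generators satisfying (\ref{brho}), if and only if
\[
\rho(x)\le bx^{1/p}+cx\quad\mbox{for some } b\ge0 \mbox{ and } 0\le c<1-1/p.
\]
For $p=2$ the conclusion of \cite{PX} therefore holds, in the same spaces, for $\rho(x)=b\sqrt x+cx$ with $c<1/2$, and it fails for $\rho(x)=x/2$. For $p<2$ the square root itself is not admissible.

The last fact raises the question of which data outside $L^2$ can be treated when $\rho(x)=b\sqrt x$. Theorem \ref{thm:critical} gives a moment condition that is weaker than square integrability, and shows that its moment function is optimal over all intensities. Small intensities produce a weight of order $(\gamma^i_{\tau_i})^{-1/2}$. Large intensities raise the Brownian exponent $a\sqrt{2T}$ to $\sqrt{T(2a^2+kb^2)}$, although there are at most $k$ jumps. For one default with a Cox-Ingersoll-Ross intensity, we obtain the exact ranges of $p$ for solvability and for well-posedness in $L^p$ (Theorem \ref{thm:cir}).

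Several of our tools have earlier sources. The weight in our basic estimate refines the weight $e^{\beta A_t}\alpha^{N_t}$ that Confortola-Fuhrman-Jacod \cite{CFJ} use for a point process $N$ with compensator $A$. The term $x^{1/p}$ corresponds to the $L^p$ norm used in \cite{Y}. The smoothing of $|Y|$ and the estimate of $Z$ follow Briand et al. \cite{BDHPS}, and the Young-type inequality in Subsection \ref{sec:critical} is a variant of one in \cite{HT}.

Section \ref{sec:pre} fixes the setting. Section \ref{sec:bsde} begins with an example, proves the two existence and uniqueness theorems, and extends the comparison theorem. Section \ref{sec:cir} contains the application. Three auxiliary inequalities are collected in the Appendix.

\section{Notations and assumptions}\label{sec:pre}

Fix $T>0$ and integers $d,k\ge1$. Let $B$ be a $d$-dimensional Brownian motion with augmented filtration $\mathbb F$, and let $\tau_1,\dots,\tau_k$ be positive random times, no two of which occur simultaneously. Put $H^i_t=1_{\{\tau_i\le t\}}$. Let $\mathbb G=(\G_t)$ be the usual augmentation of the filtration generated by $B$ and the $H^i$; then $\G_0$ is trivial. As in \cite{K,PX}, we assume:

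\medskip
$(\mathbf A)$ \textit{There are $\mathbb F$-predictable $\gamma^i\ge0$ such that, with $\lambda^i_t=\gamma^i_t1_{\{t\le\tau_i\}}$, the processes $M^i=H^i-\int_0^\cdot\lambda^i_sds$ are $\mathbb G$-martingales.}

$(\mathbf H)$ \textit{$B$ is a $\mathbb G$-Brownian motion.}
\medskip

We call this a \textit{default model}. A \textit{Cox model} is the special case $\tau_i=\inf\{t:\int_0^t\gamma^i_sds\ge e_i\}$, where the $\gamma^i$ have locally integrable paths and the $e_i$ are independent unit exponential variables, independent of $B$.

Stopping times $\sigma$ take values in $[0,T]$. We write $X^*=\sup_{t\le T}|X_t|$, $q=p/(p-1)$ and $0/0=0$. The letter $K$ denotes a positive constant that may change from line to line. We use the following spaces:

$\bullet$ $S^p$: c\`adl\`ag adapted $Y$ with $E(Y^*)^p<\infty$;

$\bullet$ $\mathcal H^p$: predictable $Z$ with $E(\int_0^T|Z_t|^2dt)^{p/2}<\infty$;

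$\bullet$ $L^{p,\tau}$: predictable $\zeta=(\zeta^1,\dots,\zeta^k)$ with $\sum_iE\int_0^T|\zeta^i_t|^p\lambda^i_tdt<\infty$.

\noindent For $p=2$ these are the spaces of \cite{PX}.

The terminal value $\xi$ is $\G_T$-measurable and $\R^m$-valued. The generator $g(\cdot,y,z,\varsigma)$ is predictable and $\R^m$-valued for each $(y,z,\varsigma)\in\R^m\times\R^{m\times d}\times(\R^m)^k$. Put
\[
g_0(t)=g(t,0,0,0),\qquad \eta=|\xi|+\int_0^T|g_0(t)|dt.
\]
A \textit{solution} consists of a c\`adl\`ag adapted $Y$ and predictable $Z,\zeta$ such that $|Z|^2$, $\lambda^i|\zeta^i|$ and $|g(\cdot,Y,Z,\zeta)|$ are a.s. integrable on $[0,T]$ and (\ref{bsde}) holds. The process $\zeta^i$ is identified up to $\lambda^idt\,dP$-null sets. A solution is \textit{of class (D)} if the family $(Y_\sigma)_\sigma$ is uniformly integrable.

From \cite[Theorem 3.1]{PX} we use only the following case: if $g$ is uniformly Lipschitz in $(y,z)$ and independent of $\varsigma$, and $\xi$ and $g_0$ are bounded, then (\ref{bsde}) has a unique solution in $S^2\times\mathcal H^2\times L^{2,\tau}$.

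A \textit{coefficient} is a family $\ell=(\ell^1,\dots,\ell^k)$ of nonnegative predictable processes with a.s. integrable paths and with $\ell^i=0$ on $\{\lambda^i=0\}$. We write $(\mathrm b_\ell)$ for condition (\ref{brho}) with $\ell^i_t$ in place of $\rho(\lambda^i_t)$. The \textit{weight} of $\ell$ is the nondecreasing process
\begin{equation}\label{V}
V_t=e^{A_t}\prod_{i:\,\tau_i\le t}\Big(1+\frac{\ell^i_{\tau_i}}{\lambda^i_{\tau_i}}\Big)\ge1,\qquad A_t=\sum_i\int_0^t\ell^i_sds.
\end{equation}

Let $\Theta$ be the set of predictable $\R^d$-valued processes $\theta$ with $|\theta|\le a$. Put $D^\theta_t=\exp(\int_0^t\theta\, dB-\frac12\int_0^t|\theta|^2ds)$, $dP^\theta=D^\theta_TdP$ and $\Es[U]=\sup_{\theta\in\Theta}E^\theta[U]$. The intensities are unchanged under $P^\theta$. We often use the compensation formula
\begin{equation}\label{comp}
E[\varphi_{\tau_i}1_{\{\tau_i\le T\}}]=E\int_0^T\varphi_t\lambda^i_tdt\qquad(\varphi\ge0\mbox{ predictable}).
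\end{equation}
It shows in particular that $\lambda^i_{\tau_i}>0$ on $\{\tau_i\le T\}$. We need two more classes:

$\bullet$ $\LL$: $\G_T$-measurable $U\ge0$ with $\lim_{n}\Es[(U-n)^+]=0$;

$\bullet$ $\D$: c\`adl\`ag adapted $X$ with $\lim_n\sup_\sigma\Es[(|X_\sigma|-n)^+]=0$.

If $X^*\in\LL$, then $X\in\D$. Since $\|D^\theta_T\|_2\le e^{a^2T/2}$, we have $S^2\subset\D$. Also
\begin{equation}\label{dom}
0\le U_n\le U\in\LL,\quad U_n\to0\mbox{ a.s.}\quad\Longrightarrow\quad\Es[U_n]\to0,
\end{equation}
because $\Es[U_n]\le\Es[(U-R)^+]+e^{a^2T/2}\|U_n\wedge R\|_2$ for every $R$. The vector space $\D$ is complete for the norm $\|X\|_\D=\sup_\sigma\Es|X_\sigma|$. Indeed, $P(X^*>\varepsilon)\le\|X\|_\D/\varepsilon$, so a Cauchy sequence converges uniformly in probability. It converges in norm by Fatou's lemma, and the condition defining $\D$ passes to norm limits.

\section{BSDE with random default time}\label{sec:bsde}

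\subsection{An example}\label{sec:example}

Take one default time with constant intensity $x>0$, a horizon $S$, and the generator $h\lambda_t\varsigma$ with a constant $h>-1/q$. For bounded $\xi$ we have $Y_0=E[\Gamma\xi]$, where $\Gamma=e^{-hx(\tau\wedge S)}(1+hH_S)$. The norm of this functional on $L^p$ is $\|\Gamma\|_q$, and
\begin{equation}\label{example}
E\Gamma^q\ge(1+h)^q\int_0^Sxe^{-(1+qh)xt}dt\ge\frac{(1+h)^q}{2}\min\Big\{Sx,\frac1{1+qh}\Big\}.
\end{equation}
There are two ways for this to be large. For small $x$, the coefficient $hx$ may be much larger than $x^{1/p}$. For large $x$, the constant $h$ may be close to $-1/q=-(1-1/p)$. We shall see that these are the only obstructions, even for nonlinear systems with random intensities.

\subsection{The optimal Lipschitz condition}\label{sec:main}

We begin with the basic estimate.

\begin{lemma}\label{lem:basic}
Let $\ell$ be a coefficient with weight $V$. Suppose that $dY=-Fdt+ZdB+\zeta dM$, that $VY\in\D$, and that
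\[
|F|\le f+L|Y|+a|Z|+\sum_i\ell^i|\zeta^i|,
\]
where $f\ge0$ is progressively measurable with a.s. integrable paths. Put $\beta=L+a^2/2$. Then there is $\theta\in\Theta$ such that, for every stopping time $\sigma$,
\begin{equation}\label{basic}
V_\sigma|Y_\sigma|\le e^{\beta T}E^\theta\Big[V_T\Big(|Y_T|+\int_\sigma^Tf_sds\Big)\Big|\G_\sigma\Big].
\end{equation}
Consequently $\|VY\|_\D\le e^{\beta T}\Es[V_T(|Y_T|+\int_0^Tf_sds)]$.
\end{lemma}

\begin{proof}
Put $X=VY$, $v^i=Y_-+\zeta^i$ and $J^i=V_-(1+\ell^i/\lambda^i)v^i$. Then $X_{\tau_i}=J^i_{\tau_i}$ on $\{\tau_i\le T\}$, so (\ref{comp}) gives
\begin{equation}\label{post}
E\int_0^TV_t(\lambda^i_t+\ell^i_t)|v^i_t|dt=E\int_0^T\lambda^i_t|J^i_t|dt\le\|X\|_\D<\infty.
\end{equation}
Let $\theta=aZ^\top Y_-/|Z^\top Y_-|$. For $\varepsilon>0$ let $\phi(x)=(|x|^2+\varepsilon^2)^{1/2}$ and $\mathbf n=X/\phi(X)$. By It\^o's formula, $\phi(X)$ is the sum of a $P^\theta$-local martingale and $\int_0^\cdot G_tdt$, where
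\begin{align*}
G={}&V\mathbf n\cdot\Big(\sum_i\ell^iY-F-\sum_i\lambda^i\zeta^i\Big)+aV|Z^\top\mathbf n|\\
&+\frac{V^2(|Z|^2-|Z^\top\mathbf n|^2)}{2\phi(X)}+\sum_i\lambda^i\big(\phi(J^i)-\phi(X)\big).
\end{align*}
We have $|\mathbf n|\le1$, $\mathbf n\cdot X\ge\phi(X)-\varepsilon$ and $\lambda^i\phi(J^i)\ge V(\lambda^i+\ell^i)|v^i|$. Moreover, for a.e. $t$,
\[
V|\zeta^i|\le V|v^i|+\phi(X),\qquad -V\mathbf n\cdot\zeta^i\ge-V|v^i|+\phi(X)-\varepsilon.
\]
After these bounds are inserted, the terms in $|v^i|$ cancel, and so do the terms $\ell^i\phi(X)$ and $\lambda^i\phi(X)$. With $s=V(|Z|^2-|Z^\top\mathbf n|^2)^{1/2}$, the terms containing $Z$ add up to at least $-as+s^2/(2\phi(X))\ge-a^2\phi(X)/2$. Hence
\[
G\ge-Vf-\beta\phi(X)-\varepsilon\pi,\qquad\pi:=\sum_i(\ell^i+\lambda^i).
\]
Thus $e^{\beta t}\phi(X_t)+\int_0^te^{\beta s}(Vf+\varepsilon\pi)ds$ is a $P^\theta$-local submartingale.

Stop it at $\sigma_j=\inf\{t:|X_t|+\int_0^t(Vf+\pi)ds\ge j\}\wedge T$. On $[0,\sigma_j]$ we have $|X|\le j+|X_{\sigma_j}|$, which is $P^\theta$-integrable, so the stopped process is a submartingale. Letting $\varepsilon\to0$, we get
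\[
|X_{\sigma\wedge\sigma_j}|\le e^{\beta T}E^\theta\Big[|X_{\sigma_j}|+\int_\sigma^TV_sf_sds\Big|\G_\sigma\Big].
\]
Almost surely $\sigma_j=T$ for large $j$, and $(X_{\sigma_j})$ is uniformly integrable under $P^\theta$. This proves (\ref{basic}). The last assertion follows because $\bar\theta1_{[0,\sigma]}+\theta1_{(\sigma,T]}\in\Theta$ for every $\bar\theta\in\Theta$.
\end{proof}

\begin{proposition}\label{prop:exist}
Let $\ell$ be a coefficient, let $g$ satisfy $(\mathrm b_\ell)$, and suppose that $V_T\eta\in\LL$. Then (\ref{bsde}) has a unique solution with $VY\in\D$. This solution is of class (D).
\end{proposition}

\begin{proof}
By Lemma \ref{lem:basic}, two such solutions have the same $Y$. The jumps and the continuous martingale part of $Y$ then determine $\zeta$ and $Z$. Class (D) follows from $V\ge1$. We prove existence in two steps. Put $\kappa=4e^{\beta T}$ and $w=e^{-\kappa A}/V$, a positive nonincreasing process.

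\textit{Step 1.} Suppose that $|\xi|/w_T+\int_0^T|g_0|w^{-1}dt\le R$ for a constant $R$. Consider the Banach space of predictable $u=(u^1,\dots,u^k)$ with finite norm
\[
\|u\|=\max_i\big\||u^i|/w_-\big\|_{L^\infty(\lambda^idt\,dP)}.
\]
Since $\ell^i$ vanishes where $\lambda^i$ does, and $\int_t^Tw\,dA\le w_t/\kappa$, the process $f=|g_0|+\sum_i\ell^i|u^i|$ satisfies
\[
|\xi|+\int_t^Tf_sds\le(R+\|u\|/\kappa)w_t.
\]
In particular $\int_0^\cdot g(s,0,0,u_s)ds$ is bounded. Adding this process to the unknown reduces the BSDE with generator $g(t,y,z,u_t)$ to the case of \cite{PX} recalled in Section \ref{sec:pre}. So that BSDE has a unique solution $(Y,Z,\zeta)\in S^2\times\mathcal H^2\times L^{2,\tau}$. Lemma \ref{lem:basic}, with coefficient $0$ and weight $1$, gives
\[
|Y_t|\le e^{\beta T}(R+\|u\|/\kappa)w_t,\qquad 0\le t\le T.
\]
Now $|\zeta^i_{\tau_i}|\le|Y_{\tau_i}|+|Y_{\tau_i-}|$, so (\ref{comp}) yields $\|\zeta\|\le2e^{\beta T}R+\|u\|/2$. The same argument for a difference gives $\|\zeta-\bar\zeta\|\le\|u-\bar u\|/2$. The fixed point of $u\mapsto\zeta$ provides a solution of (\ref{bsde}) with $VY$ bounded.

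\textit{Step 2.} In general, put $\xi^n=\xi1_{\{|\xi|\le nw_T\}}$ and $g^n=g-g_01_{\{|g_0|>nw_-\}}$. Step 1 gives solutions $(Y^n,Z^n,\zeta^n)$ for these data. Let $(\hat Y,\hat Z,\hat\zeta)$ be the difference of the solutions with indices $n$ and $n'\ge n$, and let $f^n=|g_0|1_{\{|g_0|>nw_-\}}$. By Lemma \ref{lem:basic} and (\ref{dom}),
\[
\|V\hat Y\|_\D\le e^{\beta T}\Es\Big[V_T\Big(|\xi-\xi^n|+\int_0^Tf^n_sds\Big)\Big]\to0.
\]
Hence $Y^n$ converges uniformly in probability to some $Y$ with $VY\in\D$. By (\ref{post}), $Y^n_-+\zeta^{n,i}$ is Cauchy in $L^1((\lambda^i+\ell^i)dt\,dP)$. So there is a predictable $\zeta$ with $\int_0^T(\lambda^i+\ell^i)|\zeta^{n,i}-\zeta^i|dt\to0$ in probability.

Put $\Pi=\hat Y-\int_0^\cdot\hat\zeta dM$ and $h=f^n+L|\hat Y|+\sum_i\ell^i|\hat\zeta^i|$. The process $R_t=\sup_{s\le t}|\Pi_s|+\int_0^th_sds$ is continuous, and $R_T\to0$ in probability. Let $\sigma=\inf\{t:R_t\ge\varepsilon\}\wedge T$. Lemma \ref{lem:Z} gives $E\int_0^\sigma|\hat Z|^2dt\le K\varepsilon^2$, and $P(\sigma<T)\to0$. Thus $(Z^n)$ is Cauchy in probability in $L^2(0,T)$. By $(\mathrm b_\ell)$ we can pass to the limit in every term of the equation.
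\end{proof}

The next lemma allows us to remove the weight. Its constant does not depend on the intensities.

\begin{lemma}\label{lem:holder}
Let $r>1$ and $\ell^i\le b(\lambda^i)^{1/r}+c\lambda^i$ with $0\le c<1-1/r$. There is $K=K(r,a,b,c,k,T)$ such that, for all $\theta\in\Theta$, all $U\ge0$ and all stopping times $\sigma$,
\begin{equation}\label{holder}
E^\theta\Big[\frac{V_T}{V_\sigma}U\Big|\G_\sigma\Big]\le K\,E[U^r|\G_\sigma]^{1/r}.
\end{equation}
\end{lemma}

\begin{proof}
Let $s=r/(r-1)$, so that $sc<1$, and let $w^i=(1+\ell^i/\lambda^i)^s$. Then $\lambda^iw^i\le2^s((1+c)^s\lambda^i+b^s)$. Choose $\delta\in(0,1]$ such that $\varepsilon:=1-sc-\delta2^s(1+c)^s>0$. Then
\[
s\ell^i+\lambda^i(\delta w^i-1)\le\sup_{x\ge0}(sbx^{1/r}-\varepsilon x)+(2b)^s<\infty.
\]
Lemma \ref{lem:moment}, with $\alpha=s\sum_i\ell^i$ and $\vartheta=s\theta$, bounds the conditional $s$-th moment of $D^\theta_TV_T/(D^\theta_\sigma V_\sigma)$. H\"older's inequality gives (\ref{holder}).
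\end{proof}

For the negative results we use the scalar generator
\begin{equation}\label{gstar}
g^*(t,z,\varsigma)=a|z|+\sum_i\ell^i_t|\varsigma^i|.
\end{equation}

\begin{lemma}\label{lem:lower}
Let $\ell$ be a coefficient, and let $h^i>-1$ be predictable with $|h^i|\lambda^i\le\ell^i$. Put
\[
\Gamma_t=\exp\Big(-\sum_i\int_0^th^i_s\lambda^i_sds\Big)\prod_{i:\,\tau_i\le t}(1+h^i_{\tau_i}).
\]

(i) Every class (D) solution with generator $g^*$ and $\xi\ge0$ satisfies $Y_t\ge E^\theta[\xi\,\Gamma_T/\Gamma_t|\G_t]$ for all $\theta\in\Theta$.

(ii) Let $1<p<\infty$ and $t\in[0,T]$. If $E[(\Gamma_T/\Gamma_t)^q|\G_t]$ is not essentially bounded, there is a nonnegative $\xi\in L^p$ for which the BSDE with generator $g^*$ has no class (D) solution with $Y_t\in L^p$. When $t=0$, it has no class (D) solution at all.
\end{lemma}

\begin{proof}
(i) Since $g^*\ge0$, $Y$ is a local supermartingale of class (D), and so $Y\ge0$. Under $P^\theta$ the drift of $\Gamma Y$ is $\Gamma(-g^*+Z\theta+\sum_ih^i\lambda^i\zeta^i)\le0$. Hence $\Gamma Y$ is a nonnegative $P^\theta$-supermartingale.

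(ii) Let $U=\Gamma_T/\Gamma_t$. Choose $R_n$ so that, with $m_n=E[(U\wedge R_n)^q|\G_t]$, the event $C_n=\{m_n\ge4^{nq}\}$ has positive probability. Put
\[
\xi_n=(m_nP(C_n))^{-1/p}(U\wedge R_n)^{q-1}1_{C_n}.
\]
Then $\|\xi_n\|_p=1$ and $\|E[U\xi_n|\G_t]\|_p\ge4^n$. For $\xi=\sum_n2^{-n}\xi_n$, part (i) forces $\|Y_t\|_p\ge2^n$ for every $n$. For $t=0$ this is impossible, since $Y_0$ is a constant.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $T,d,k$ and $p\in(1,\infty)$. Let $\rho:[0,\infty)\to[0,\infty)$ be a Borel function with $\rho(0)=0$. The following are equivalent.

(i) There are $b\ge0$ and $0\le c<1-1/p$ such that $\rho(x)\le bx^{1/p}+cx$ for all $x\ge0$.

(ii) In every default model, for every $m\ge1$, every $g$ satisfying (\ref{brho}) with some $L,a$, and all data with $\eta\in L^p$, BSDE (\ref{bsde}) has a unique solution in $S^p\times\mathcal H^p\times L^{p,\tau}$.

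(iii) In every Cox model and for every nonnegative $\xi\in L^p$, the scalar BSDE with generator $\sum_i\rho(\lambda^i_t)|\varsigma^i|$ has a solution of class (D).

\noindent Under (i), the solution in (ii) satisfies
\begin{equation}\label{Lp}
E\Big[(Y^*)^p+\Big(\int_0^T|Z_t|^2dt\Big)^{p/2}+\sum_i\int_0^T|\zeta^i_t|^p\lambda^i_tdt\Big]\le K\,E\eta^p,
\end{equation}
where $K$ depends only on $p,b,c,L,a,T,m,d,k$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Choose $c'>c$ and $r\in(1,p)$ with $c'<1-1/r$. Let $V$ be the weight of $\ell^i=b(\lambda^i)^{1/p}+c'\lambda^i$.

\textit{Step 1: existence and uniqueness.} For nonnegative $U\in L^p$, Lemma \ref{lem:holder} with exponent $p$ gives
\[
\Es[(V_TU-n)^+]\le K\|U1_{\{V_TU>n\}}\|_p\to0.
\]
Thus $V_TU\in\LL$. Taking $U=\eta$, we obtain a solution with $VY\in\D$ from Proposition \ref{prop:exist}. If $\bar Y\in S^p$ comes from any solution, the choice $U=\bar Y^*$ shows that $V\bar Y\in\D$, so the two solutions agree. It remains to prove (\ref{Lp}).

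\textit{Step 2: the estimate of $Y$.} Lemmas \ref{lem:basic} and \ref{lem:holder} give $|Y_\sigma|^p\le KE[\eta^p|\G_\sigma]$. Doob's inequality cannot be applied to this bound. We use it instead at $\sigma=\tau_i\wedge T$. With $v^i=Y_-+\zeta^i$, formula (\ref{comp}) yields
\begin{equation}\label{vLp}
E\int_0^T\lambda^i_t|v^i_t|^pdt\le KE\eta^p.
\end{equation}
Choose $R$ such that $bx^{1/p}\le(c'-c)x$ for $x\ge R$. Considering $\lambda^i\ge R$ and $\lambda^i<R$ separately, we find
\[
\rho(\lambda^i)|\zeta^i|\le c'\lambda^i|\zeta^i|+b(\lambda^i)^{1/p}|v^i|+bR^{1/p}|Y_-|.
\]
We may therefore apply Lemma \ref{lem:basic} again, with the coefficient $(c'\lambda^i)_i$, the constant $L+kbR^{1/p}$ in place of $L$, and
\[
f=|g_0|+b\sum_i(\lambda^i)^{1/p}|v^i|.
\]
The new weight is at most $V$, so its product with $Y$ lies in $\D$. By (\ref{vLp}) and H\"older's inequality, $\eta'=|\xi|+\int_0^Tf_tdt$ satisfies $\|\eta'\|_p\le K\|\eta\|_p$. Lemma \ref{lem:holder} applies to the new coefficient with the smaller exponent $r$. Hence
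\[
|Y_t|\le KE[(\eta')^r|\G_t]^{1/r},
\]
and Doob's inequality in $L^{p/r}$ gives $\|Y^*\|_p\le K\|\eta\|_p$.

\textit{Step 3: the estimates of $\zeta$ and $Z$.} Since $|\zeta^i_{\tau_i}|\le2Y^*$ on $\{\tau_i\le T\}$, formula (\ref{comp}) and Lemma \ref{lem:garsia} give
\begin{equation}\label{zeta}
E\int_0^T\lambda^i|\zeta^i|^pdt\le2^pE(Y^*)^p,\qquad\Big\|\int_0^T\lambda^i|\zeta^i|dt\Big\|_p\le2p\|Y^*\|_p.
\end{equation}
By (i) and H\"older's inequality, both $(\int_0^\cdot\zeta dM)^*$ and $\int_0^T\rho(\lambda^i)|\zeta^i|dt$ have $L^p$ norm at most $K\|\eta\|_p$. Apply Lemma \ref{lem:Z} to $\Pi=Y-\int_0^\cdot\zeta dM$ and $h=|g_0|+L|Y|+\sum_i\rho(\lambda^i)|\zeta^i|$. This completes the proof of (\ref{Lp}).

\medskip
(ii)$\Rightarrow$(iii) is immediate.

\medskip
(iii)$\Rightarrow$(i). Suppose that (i) fails. For each integer $n>q$ there is then $x_n>0$ with
\[
\rho(x_n)>nx_n^{1/p}+(1/q-1/n)x_n.
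\]
Put $S=T/2$, and let $Q(x,h)$ be the right-hand side of (\ref{example}). If $(x_n)$ is bounded, take $h_n=nx_n^{-1/q}$, which tends to infinity. Then
\[
2Q(x_n,h_n)\ge\min\{Sn^q,\,h_n^q/(1+qh_n)\}\to\infty.
\]
Otherwise pass to a subsequence with $x_n\to\infty$ and take $h_n=1/n-1/q$. Then
\[
2Q(x_n,h_n)\ge p^{-q}\min\{Sx_n,\,n/q\}\to\infty.
\]
In both cases $h_n>-1/q$ and $|h_n|x_n\le\rho(x_n)$. Extract and relabel so that $Q(x_j,h_j)\ge2^j$ for all $j\ge1$.

Let $I$ be a function of $B^1_{T/2}$ with $P(I=j)=2^{-j}$. Take the Cox model with $\gamma^i_t=x_I1_{\{t>T/2\}}$ for all $i$. In Lemma \ref{lem:lower} take $a=0$, $\ell^i=\rho(\lambda^i)$, $h^1_t=h_I1_{\{t>T/2\}}$, and $h^i=0$ for $i\ge2$. Given $I=j$, the time $\tau_1-T/2$ is exponential with parameter $x_j$. By (\ref{example}),
\[
E\Gamma_T^q\ge\sum_j2^{-j}Q(x_j,h_j)=\infty.
\]
Lemma \ref{lem:lower} (ii) with $t=0$ now shows that (iii) fails.
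\end{proof}

\begin{remark}
Up to the value of the constant, the Lipschitz condition of \cite{PX} is (\ref{brho}) with $\rho(x)=b\sqrt x$. So \cite[Theorem 3.1]{PX} is contained in the case $p=2$, $c=0$. For $b>0$ this $\rho$ satisfies (i) exactly when $p\ge2$. A term $h_t\lambda^i_t\varsigma^i$ with $|h_t|\le c<1-1/p$, which represents a bounded relative change of the intensity, is now allowed with no bound on $\gamma^i$.
\end{remark}

\subsection{Critical integrability under the square root condition}\label{sec:critical}

In this subsection $\ell^i=b\sqrt{\lambda^i}$ with $b>0$, and $V$ is its weight. Put
\[
W_t=\prod_{i:\,\tau_i\le t}\Big(1+\frac1{\gamma^i_{\tau_i}}\Big)^{1/2},\quad\mu=\sqrt{T(2a^2+kb^2)},\quad\Psi(x)=xe^{\mu\sqrt{\log(1+x)}}.
\]
Lemma \ref{lem:moment} with $\delta=1$ gives $EW_T^2\le e^{kT}$. From (\ref{V}),
\begin{equation}\label{VW}
K^{-1}W_te^{A_t}\le V_t\le KW_te^{A_t}.
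\end{equation}

Up to a constant, this weight is attained by one of the processes in Lemma \ref{lem:lower}. Take $h^i=-\ell^i/\lambda^i$ on $\{\lambda^i>4b^2\}$ and $h^i=\ell^i/\lambda^i$ elsewhere. On the first set $1+h^i\ge(1+\ell^i/\lambda^i)/3$, and on the second $\ell^i\le2b^2$. Therefore
\begin{equation}\label{attain}
\Gamma_T/\Gamma_t\ge3^{-k}e^{-4kb^2T}\,V_T/V_t.
\end{equation}

\begin{theorem}\label{thm:critical}
(i) In any default model, let $g$ satisfy (\ref{brho}) with $\rho(x)=b\sqrt x$. If
\begin{equation}\label{orlicz}
E\big[W_T^2\,\Psi(\eta/W_T)\big]<\infty,
\end{equation}
then (\ref{bsde}) has a unique solution with $VY\in\D$, and it is of class (D).

(ii) There is a Cox model with all $\gamma^i\ge1$, in which (\ref{orlicz}) therefore reduces to $E\Psi(\eta)<\infty$, with the following property. For every Borel $\psi:[0,\infty)\to[0,\infty)$ with $\liminf_{x\to\infty}\psi(x)/\Psi(x)=0$, there is $\xi\ge0$ with $E\psi(\xi)<\infty$ for which the BSDE with generator (\ref{gstar}) has no solution of class (D).
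\end{theorem}

\begin{proof}
(i) For $\theta\in\Theta$ put $X=\int_0^T\theta\, dB+A_T$. The constants below do not depend on $\theta$. For $s\ge2$, apply Lemma \ref{lem:moment} with $\alpha=s\sum_i\ell^i$, $\vartheta=s\theta$, $w^i=1+1_{\{\lambda^i>0\}}/\lambda^i$ and $\delta=s^{-2}$. Since
\[
sb\sqrt x-(1-\delta)x+\delta\le\frac{s^2b^2}{4(1-\delta)}+1\le\frac{s^2b^2}4+\frac{b^2}3+1,
\]
we obtain $E[W_T^2e^{sX}]\le Ks^{2k}e^{s^2\mu^2/4}$. The choice $s=2x/\mu^2$ gives
\begin{equation}\label{tail}
E[W_T^21_{\{X>x\}}]\le Kx^{2k}e^{-x^2/\mu^2},\qquad x\ge\mu^2.
\end{equation}

Let $G(x)=e^{x^2/\mu^2-x}1_{\{x>\mu^2\}}$, a nondecreasing function. For $y\ge0$ and $x\in\R$,
\[
ye^x\le e^{\mu^2}\big(\Psi(y)+G(x)\big).
\]
Indeed, if $x\le\mu^2+\mu\sqrt{\log(1+y)}$, the first term suffices. Otherwise $x>\mu^2$ and $y\le e^{(x-\mu^2)^2/\mu^2}$, so the second term suffices. Taking $y=\eta/W_T$ and using (\ref{VW}), we get
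\[
D^\theta_TV_T\eta\le KW_T^2\Psi(\eta/W_T)+KW_T^2G(X).
\]
For $R>\mu^2$, integration by parts and (\ref{tail}) yield
\[
E[W_T^2G(X)1_{\{X>R\}}]\le KR^{2k}e^{-R}+K\int_R^\infty x^{2k+1}e^{-x}dx,
\]
which tends to $0$ as $R\to\infty$. On $\{X\le R\}$ we have $W_T^2G(X)\le G(R)W_T^2\in L^1$. So the family $(D^\theta_TV_T\eta)_{\theta\in\Theta}$ is uniformly integrable. Hence $V_T\eta\in\LL$, and Proposition \ref{prop:exist} applies.

(ii) For $n\ge2$ choose an event $C_n$ of probability $2^{-n}$, determined by $B^1_{T/n}-B^1_{T/(n+1)}$. The events $\Omega_n=C_n\setminus\bigcup_{j>n}C_j$ are disjoint, $\Omega_n\in\mathcal F_{T/n}$, and $P(\Omega_n)\ge2^{-n-1}$. For all $i$, let $\gamma^i_t=n^2$ on $\Omega_n\cap\{t>T/n\}$ and $\gamma^i_t=1$ elsewhere. In the resulting Cox model put
\[
E_n=\Omega_n\cap\{B^1_T-B^1_{T/n}\ge2aTn/b\}\cap\{\min_i\tau_i>T\},\qquad r_n=\mu n/b.
\]
The Gaussian event is independent of $\Omega_n$ and has probability at least $\exp(-2a^2Tn^2/b^2-Kn)$. Given $B$, the last event has probability at least $e^{-kTn^2}$ on $\Omega_n$. Hence, for some constant $K_0$,
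\begin{equation}\label{PE}
P(E_n)\ge e^{-(r_n+K_0)^2}.
\end{equation}
Let $\theta^n_t=(a,0,\dots,0)1_{\{t>T/n\}}$. On $E_n$,
\begin{equation}\label{DE}
D^{\theta^n}_TV_T\ge\exp\Big(\frac{2a^2Tn}b-\frac{a^2T}2+kbT(n-1)\Big)\ge K^{-1}e^{\mu r_n}.
\end{equation}

Choose $x_j\uparrow\infty$ such that $\psi(x_j)\le2^{-j}\Psi(x_j)$, $\Psi(x_j)\ge jx_j$, and the integers
\[
n_j=\max\{n:r_n+K_0\le\sqrt{\log x_j}\}
\]
are distinct and at least $2$. By (\ref{PE}), $P(E_{n_j})\ge1/x_j\ge j/\Psi(x_j)$. As $\G_T$ has no atoms, it contains an event $E'_j\subset E_{n_j}$ of probability $j/\Psi(x_j)$. Put $\xi=\sum_jx_j1_{E'_j}$. Then $E\psi(\xi)\le\psi(0)+\sum_jj2^{-j}<\infty$.

The differences $\sqrt{\log(1+x_j)}-r_{n_j}$ are bounded. If a class (D) solution existed, Lemma \ref{lem:lower} (i), (\ref{attain}) and (\ref{DE}) would therefore give
\[
Y_0\ge K^{-1}e^{\mu r_{n_j}}\frac{jx_j}{\Psi(x_j)}\ge K^{-1}j
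\]
for every $j$. This is a contradiction.
\end{proof}

\begin{remark}
Since $\Psi(y)\le K(y+y^2)$ and $W_T\in L^2$, condition (\ref{orlicz}) holds for every $\eta\in L^2$. The factor $W_T$ is forced by the equation. In any default model, Lemma \ref{lem:lower}, (\ref{VW}) and (\ref{attain}) show that a class (D) solution with generator (\ref{gstar}) and $\xi\ge0$ can exist only if $E[W_T\xi]<\infty$.
\end{remark}

\subsection{Comparison theorem in dimension one}

The linearization argument of \cite{PX}, with the non-strict slope condition of \cite{DQS}, extends to our solutions. Let $m=1$ and consider the assumption

\medskip
(c) for each $i$, the map $\varsigma^i\mapsto g(t,y,z,\varsigma)+\lambda^i_t\varsigma^i$ is nondecreasing.

\begin{theorem}\label{thm:comparison}
Let $\ell$ be a coefficient, and let $g$ satisfy $(\mathrm b_\ell)$ and (c). Let $(Y,Z,\zeta)$ solve (\ref{bsde}), and let $(\bar Y,\bar Z,\bar\zeta)$ solve the BSDE with terminal value $\bar\xi$ and generator process $\bar g_t$. Suppose that $V(Y-\bar Y)\in\D$, that $\xi\ge\bar\xi$, and that
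\[
\hat g_t:=g(t,\bar Y_t,\bar Z_t,\bar\zeta_t)-\bar g_t\ge0\quad dt\,dP\mbox{-a.e.}
\]
Then $Y\ge\bar Y$. If moreover the maps in (c) are strictly increasing on $\{\lambda^i>0\}$ and $Y_0=\bar Y_0$, then $\xi=\bar\xi$ and $\hat g=0$ a.e.
\end{theorem}

\begin{proof}
Denote the differences by $\hat Y,\hat Z,\hat\zeta$. Changing one argument of $g$ at a time, we write
\[
-d\hat Y=\Big(\alpha\hat Y+\hat Z\theta+\sum_ih^i\lambda^i\hat\zeta^i+\hat g\Big)dt-\hat ZdB-\hat\zeta dM,
\]
where $\alpha,\theta,h^i$ are predictable, $|\alpha|\le L$, $\theta\in\Theta$, $|h^i|\lambda^i\le\ell^i$ and $h^i\ge-1$. Fix $t$, and for $s\ge t$ put
\[
Q_s=\exp\Big(\int_t^s\big(\alpha_u-\sum_ih^i_u\lambda^i_u\big)du\Big)\prod_{i:\,t<\tau_i\le s}(1+h^i_{\tau_i}).
\]
Then $Q\hat Y+\int_t^\cdot Q\hat g\,ds$ is a $P^\theta$-local martingale on $[t,T]$. Since $0\le Q\le e^{LT}V$, the process $Q\hat Y$ is of class (D) under $P^\theta$. Localization and monotone convergence give
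\[
\hat Y_t=E^\theta\Big[Q_T(\xi-\bar\xi)+\int_t^TQ_s\hat g_sds\Big|\G_t\Big]\ge0.
\]
In the strict case we can take $h^i>-1$. Then $Q>0$, and the last assertion follows.
\end{proof}

The condition $V(Y-\bar Y)\in\D$ holds for the solutions given by Theorem \ref{thm:critical}. With $\ell^i=\rho(\lambda^i)$, it also holds for any $Y,\bar Y\in S^p$ under condition (i) of Theorem \ref{thm:main}.

\section{Application to a Cox-Ingersoll-Ross intensity}\label{sec:cir}

The counterexamples above use specially constructed intensities. We now show that a threshold also appears in a standard model. Let $k=1$ and take the Cox model with
\[
d\gamma_t=(\alpha_0-\alpha_1\gamma_t)dt+\alpha_2\sqrt{\gamma_t}\,dB^1_t,\qquad\gamma_0,\alpha_0,\alpha_1,\alpha_2>0.
\]
Put $\nu=2\alpha_0/\alpha_2^2$. The Feller condition is $\nu\ge1$. We keep the notation of Subsection \ref{sec:critical}.

\begin{proposition}\label{prop:cir}
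Let $q>1$. Then $EW_T^q<\infty$ if and only if $q<2+2\nu$. If $q<\min\{4,2+2\nu\}$, then $E[(W_T/W_t)^q|\G_t]$ is bounded by a constant, uniformly in $t$. If $4\le q<2+2\nu$, it is not essentially bounded at $t=T/2$.
\end{proposition}

\begin{proof}
By monotonicity in $q$ we may assume that $\chi:=q/2-1>0$. Write $E_x$ for the expectation when $\gamma$ starts from $x\ge0$. The affine transform formula (see \cite[Section 6.2]{LL}) reads
\[
\Lambda(s,u,x):=E_x\big[e^{-u\gamma_s-\int_0^s\gamma_rdr}\big]=\exp\Big(-x\varphi_s-\alpha_0\int_0^s\varphi_rdr\Big),
\]
where $\varphi'=1-\alpha_1\varphi-\alpha_2^2\varphi^2/2$ and $\varphi_0=u\ge0$. Comparison of ordinary differential equations gives
\[
\frac{ue^{-\alpha_1s}}{1+u\alpha_2^2(1-e^{-\alpha_1s})/(2\alpha_1)}\le\varphi_s\le s+\frac u{1+u\alpha_2^2s/2}.
\]
Hence, for $0<s\le T$,
\begin{equation}\label{laplace}
K^{-1}\frac{e^{-Kx/s}}{(1+us)^{\nu}}\le\Lambda(s,u,x)\le\frac K{(1+us)^{\nu}}\exp\Big(-\frac{xu}{K(1+us)}\Big).
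\end{equation}
Letting $u\to\infty$ shows that $\gamma_s>0$ a.s. Put
\[
j(s,x)=E_x\big[\gamma_s^{-\chi}e^{-\int_0^s\gamma_rdr}\big]=C_\chi\int_0^\infty u^{\chi-1}\Lambda(s,u,x)du,
\]
where $C_\chi>0$, and let $I_t=\int_0^{T-t}j(s,\gamma_t)ds$.

On $\{\tau\le t\}$ we have $W_T/W_t=1$. Given $B$ and $\tau>t$, the time $\tau$ has density $\gamma_s\exp(-\int_t^s\gamma_rdr)$ on $(t,T]$. Since $y^{-\chi}\le y(1+1/y)^{q/2}\le K(y+y^{-\chi})$ for $y>0$, the Markov property gives
\[
I_t\le E[(W_T/W_t)^q|\G_t]\le K(1+I_t)\quad\mbox{on }\{\tau>t\}.
\]

If $\chi\ge\nu$, the lower bound in (\ref{laplace}) gives $j=\infty$, so $EW_T^q=\infty$. Let $\chi<\nu$. Writing $y=u/(1+us)$, the upper bound is $Ku^{-\nu}y^\nu e^{-xy/K}$. For $x=\gamma_0>0$ this gives $\Lambda\le K\min\{1,u^{-\nu}\}$, uniformly in $s$. So $I_0<\infty$, which proves the first assertion.

For $\chi<\nu$ and all $x\ge0$, (\ref{laplace}) also gives
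\[
K^{-1}e^{-Kx/s}s^{-\chi}\le j(s,x)\le Ks^{-\chi}.
\]
If $\chi<1$, then $I_t$ is bounded. If $\chi\ge1$, then $\int_0^{T/2}j(s,x)ds\to\infty$ as $x\downarrow0$. The variable $\gamma_{T/2}$ is a multiple of a noncentral chi-square variable, so $P(\gamma_{T/2}<\varepsilon,\ \tau>T/2)>0$ for every $\varepsilon>0$. This proves the last assertion.
\end{proof}

\begin{theorem}\label{thm:cir}
In this model, fix $p\in(1,\infty)$. Consider all BSDEs (\ref{bsde}) with $\eta\in L^p$ whose generator satisfies (\ref{brho}) with $\rho(x)=b\sqrt x$ for some $L,a,b$.

(i) All of them have a solution of class (D) if and only if
\[
p>1+\frac1{1+2\nu}.
\]

(ii) All of them have a solution in $S^p\times\mathcal H^p\times L^{p,\tau}$ if and only if
\[
p>\max\Big\{\frac43,\ 1+\frac1{1+2\nu}\Big\}.
\]
In that case the solution is unique in this space.
\end{theorem}

\begin{proof}
The two conditions are $q<2+2\nu$ and $q<\min\{4,2+2\nu\}$. Their necessity follows from Proposition \ref{prop:cir}, (\ref{VW}), (\ref{attain}) and Lemma \ref{lem:lower} (ii).

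For sufficiency, note that $(D^\theta_T/D^\theta_t)e^{A_T-A_t}$ has bounded conditional moments of every order, uniformly in $t$ and $\theta$. This is Lemma \ref{lem:moment} with $w=1$ and $\delta=1/2$. Both conditions on $q$ are open. Hence Proposition \ref{prop:cir}, (\ref{VW}) and H\"older's inequality give (\ref{holder}) for some $r\in(1,p)$. It holds at $\sigma=0$ in case (i), and at all deterministic times, with one constant, in case (ii). Step 1 of the proof of Theorem \ref{thm:main} now provides a solution with $VY\in\D$, together with uniqueness among solutions with $Y\in S^p$. This proves (i).

In case (ii), Lemma \ref{lem:basic} gives $|Y_t|\le KE[\eta^r|\G_t]^{1/r}$. So $Y\in S^p$, and (\ref{zeta}) holds. By compensation and (\ref{holder}),
\[
E\Big[\int_t^T\ell_s|\zeta_s|ds\Big|\G_t\Big]\le2E\Big[\frac{V_T}{V_t}Y^*\Big|\G_t\Big]\le KE[(Y^*)^r|\G_t]^{1/r}.
\]
By Doob's inequality, the supremum over $t$ of the right-hand side lies in $L^p$. Lemma \ref{lem:garsia} then shows that $\int_0^T\ell_s|\zeta_s|ds\in L^p$. Finally Lemma \ref{lem:Z} gives $Z\in\mathcal H^p$, as in Step 3 of the proof of Theorem \ref{thm:main}.
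\end{proof}

\begin{remark}
Under the Feller condition, the theorem of Peng-Xu thus extends to $L^p$ in this model exactly for $p>4/3$, whatever the other parameters are.
\end{remark}

\appendix
\section*{Appendix: Some auxiliary inequalities}
\setcounter{section}{1}\setcounter{lemma}{0}\setcounter{equation}{0}

The first lemma is where the bound on the number of jumps is used.

\begin{lemma}\label{lem:moment}
Let $\alpha\ge0$, $\vartheta$ and $w^i\ge1$ be predictable, with $\vartheta$ bounded and $\int_0^T\alpha_tdt<\infty$ a.s. Suppose that, for constants $\delta\in(0,1]$ and $C\ge0$,
\[
\alpha+\tfrac12|\vartheta|^2+\sum_i\lambda^i(\delta w^i-1)\le C.
\]
Then $J_t=\exp(\int_0^t\alpha\, ds+\int_0^t\vartheta\, dB)\prod_{i:\,\tau_i\le t}w^i_{\tau_i}$ satisfies $E[J_T/J_\sigma|\G_\sigma]\le\delta^{-k}e^{CT}$ for every stopping time $\sigma$.
\end{lemma}

\begin{proof}
The hypothesis implies that $\lambda^iw^i$ has a.s. integrable paths. Let $\mathcal E$ be the stochastic exponential of $\int\vartheta\, dB+\sum_i\int(\delta w^i-1)dM^i$. It is a positive local martingale, hence a supermartingale. With $N=\sum_iH^i\le k$, we have
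\[
\delta^{N_t}J_t=\mathcal E_t\exp\int_0^t\Big(\alpha+\tfrac12|\vartheta|^2+\sum_i\lambda^i(\delta w^i-1)\Big)ds.
\]
Hence $J_T/J_\sigma\le\delta^{-k}e^{CT}\mathcal E_T/\mathcal E_\sigma$.
\end{proof}

The next lemma is a form of \cite[Lemma 3.1]{BDHPS}.

\begin{lemma}\label{lem:Z}
Let $d\Pi=-Fdt+ZdB$ with $|F|\le h+a|Z|$ and $h\ge0$. For every $p>1$ and every stopping time $\sigma$,
\[
E\Big(\int_0^\sigma|Z_t|^2dt\Big)^{p/2}\le K\,ER^p,\qquad R=\sup_{t\le\sigma}|\Pi_t|+\int_0^\sigma h_tdt,
\]
where $K$ depends only on $p,a,T$.
\end{lemma}

\begin{proof}
By stopping and monotone convergence, we may assume that $Q=(\int_0^\sigma|Z_t|^2dt)^{1/2}$ is bounded. It\^o's formula for $|\Pi|^2$ gives
\[
Q^2\le3R^2+2a\sqrt T\,RQ+2\Big|\int_0^\sigma\Pi_t\cdot Z_tdB_t\Big|.
\]
By the Burkholder-Davis-Gundy inequality, $EQ^p\le KER^p+KE(RQ)^{p/2}$. Young's inequality absorbs the last term.
\end{proof}

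The last one is the Garsia-Neveu inequality (see \cite[Chapter VI, no. 99]{DM}).

\begin{lemma}\label{lem:garsia}
Let $C$ be a continuous adapted nondecreasing process with $C_0=0$, and let $0\le U\in L^p$ with $p\ge1$. If $E[C_T-C_t|\G_t]\le E[U|\G_t]$ for all $t\in[0,T]$, then $\|C_T\|_p\le p\|U\|_p$.
\end{lemma}

\begin{thebibliography}{99}

\bibitem{BDHPS} P. Briand, B. Delyon, Y. Hu, E. Pardoux, L. Stoica, $L^p$ solutions of backward stochastic differential equations, Stochastic Process. Appl. 108 (2003) 109--129.

\bibitem{BHT} R. Buckdahn, Y. Hu, S. Tang, Uniqueness of solution to scalar BSDEs with $L\exp(\mu\sqrt{2\log(1+L)})$-integrable terminal values, Electron. Commun. Probab. 23 (2018), no. 59.

\bibitem{C} F. Confortola, $L^p$ solution of backward stochastic differential equations driven by a marked point process, arXiv:1611.10157.

\bibitem{CFJ} F. Confortola, M. Fuhrman, J. Jacod, Backward stochastic differential equation driven by a marked point process: an elementary approach with an application to optimal control, Ann. Appl. Probab. 26 (2016) 1743--1773.

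\bibitem{DM} C. Dellacherie, P.-A. Meyer, Probabilities and Potential B, North-Holland, 1982.

\bibitem{DQS} R. Dumitrescu, M.-C. Quenez, A. Sulem, BSDEs with default jump, arXiv:1612.05681.

\bibitem{EE} B. Elmansouri, M. El Otmani, $\mathbb L^p$ $(p>1)$-solutions for BSDEs with jumps and stochastic monotone generator, arXiv:2502.00371.

\bibitem{FH} S. Fan, Y. Hu, Existence and uniqueness of solution to scalar BSDEs with $L\exp(\mu\sqrt{2\log(1+L)})$-integrable terminal values: the critical case, arXiv:1904.02761.

\bibitem{GW} M. Grigorova, J. Wheeldon, European options in market models with multiple defaults: the BSDE approach, arXiv:2601.01250.

\bibitem{HT} Y. Hu, S. Tang, Existence of solution to scalar BSDEs with $L\exp\sqrt{\frac2\lambda\log(1+L)}$-integrable terminal values, Electron. Commun. Probab. 23 (2018), no. 27.

\bibitem{JLS} W. Jiang, J. Li, Y. Shen, $L^1$ solutions to scalar BSDEs with Poisson jumps, arXiv:2612.30421.

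\bibitem{KP} T. Kruse, A. Popier, $L^p$-solution for BSDEs with jumps in the case $p<2$, arXiv:1701.09071.

\bibitem{K} S. Kusuoka, A remark on default risk models, Adv. Math. Econ. 1 (1999) 69--82.

\bibitem{LL} D. Lamberton, B. Lapeyre, Introduction to Stochastic Calculus Applied to Finance, Chapman \& Hall, 1996.

\bibitem{PPS} A. Papapantoleon, D. Possama\"i, A. Saplaouras, Existence and uniqueness results for BSDEs with jumps: the whole nine yards, arXiv:1607.04214.

\bibitem{PP} E. Pardoux, S. Peng, Adapted solution of a backward stochastic differential equation, Systems Control Lett. 14 (1990) 55--61.

\bibitem{PX} S. Peng, X. Xu, BSDEs with random default time and their applications to default risk, arXiv:0910.2091.

\bibitem{PR} D. Possama\"i, M. Rodrigues, Reflections on BSDEs, arXiv:2306.14615.

\bibitem{Y} S. Yao, $\mathbb L^p$ solutions of backward stochastic differential equations with jumps, Stochastic Process. Appl. 127 (2017); arXiv:1007.2226.

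\end{thebibliography}

\end{document}
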